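\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\mk}{MK}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\S}{\mathbb{S}}
\numberwithin{equation}{section}

\begin{document}
\title[Equal area partitions via Hall's condition]
{Equal area partitions of the sphere\\ near prescribed points, via Hall's condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{partitions of the sphere, Monge--Kantorovich distance, marriage theorem}
\subjclass[2020]{41A55, 49Q22}

\begin{abstract}
Kitagawa and Takatsu showed that the unit sphere has equal area partitions
whose diameters are bounded by a power of a Monge--Kantorovich distance. We
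give a short, self-contained proof of their theorem, with their explicit
constant, that uses neither optimal maps nor estimates for optimal plans. It
also covers the exponent $p=1$ and yields a constant independent of $p$ and of
the dimension. Their companion theorem on Laguerre cells and their application
to sliced distances are recovered as well.
\end{abstract}
\maketitle

\section{Introduction}
The purpose of this note is to give an elementary proof of a theorem of
Kitagawa and Takatsu \cite[Theorem~1.2]{KT} on equal area partitions of the
unit sphere $\S^{n-1}$. Their partition consists of the fibers of an optimal
map, which exists by \cite{McCann,FF}. They bound the fibers with an $L^\infty$
estimate of Jylh\"a and Rajala \cite[Theorem~1.2]{JR}, which rests on cyclical
monotonicity. The proof given here solves no transport problem. We place a ball
around each of $L$ given points and see from Markov's inequality that any $k$
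of the balls cover at least the fraction $k/L$ of the sphere. It follows that
the most even way of sharing the sphere among the balls is exactly even.

Throughout, an \emph{equal area partition} is a finite family of pairwise
disjoint Borel sets of the same volume whose union is all of $\S^{n-1}$.

Partitions into $L$ such sets of diameter $O(L^{-1/(n-1)})$ were asserted to
exist by Stolarsky \cite{Stolarsky}, and were constructed by Feige and
Schechtman \cite{FS} and Leopardi \cite{Leopardi}; see \cite{GL,Voinov} for
more general spaces. Keeping each set near a prescribed point amounts to
bounding an $L^\infty$ transport distance. Such bounds in terms of $L^p$
transport distances are due to Bouchitt\'e, Jimenez, and Rajesh \cite{BJR} on
Euclidean domains, and to Jylh\"a and Rajala \cite[Theorem~1.1]{JR} on compact
connected spaces, by rerouting mass through the cells of a net. That a coupling
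with bounded displacement can be found by checking the marriage condition of
Hall \cite{Hall} goes back to Strassen \cite{Strassen}. The closest precedent
for our method is in work of Chen Tao on curvature-dimension conditions
\cite[Lemmas~5.2 and~5.3]{Tao}, where Hall's condition is verified for a
measure with connected support from a bound on the Prokhorov distance.

We use the following notation. Let $n\geq2$, let $d$ be the geodesic distance
on $\S^{n-1}$, and let $\sigma$ be the uniform probability measure. Write
$|\S^k|$ for the $k$-dimensional Hausdorff measure of $\S^k$, and $B(x,r)$ for
the closed geodesic ball. Open and closed balls of radius $r$ have the same
measure $V(r)$, and
\[
V(r)=\frac{|\S^{n-2}|}{|\S^{n-1}|}\int_0^r\sin^{n-2}t\,dt
\qquad(0\leq r\leq\pi).
\]
To a set $\vec\omega=\{\omega_l\}_{l=1}^L$ of $L$ points of $\S^{n-1}$ we
attach the measure $\nu_{\vec\omega}:=\frac1L\sum_{l}\delta_{\omega_l}$. The
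set of couplings of two probability measures $\mu,\nu$ is $\Pi(\mu,\nu)$.

\begin{definition}
Let $1\leq p<\infty$. The \emph{$p$-Monge--Kantorovich distance} between Borel
probability measures $\mu,\nu$ with finite $p$th moments on a metric space
$(X,d_X)$ is
\[
\mk_p^X(\mu,\nu):=\inf_{\gamma\in\Pi(\mu,\nu)}\|d_X\|_{L^p(\gamma)}.
\]
\end{definition}

Inequality \eqref{eq:KT} below is \cite[Theorem~1.2]{KT}.

\begin{theorem}\label{thm:main}
Let $\vec\omega=\{\omega_l\}_{l=1}^L\subset\S^{n-1}$, let $1\leq p<\infty$, and
put $W:=\mk_p^{\S^{n-1}}(\sigma,\nu_{\vec\omega})$.
\begin{enumerate}
\item[(i)] If $r>0$ and $r^pV(r)\geq W^p$, then some equal area partition
$\{D_l\}_{l=1}^L$ satisfies $D_l\subset B(\omega_l,3r)$ for every $l$.
\item[(ii)] For $p>1$, set
$a_p:=\frac14\sup_{i\in\N}(i^{-1/p}-i^{-1})$ and
\[
\alpha_{n,p}:=\frac2{a_p}\left\{\frac{|\S^{n-2}|}{n-1}
\left(\frac{\sin a_p\pi}{a_p\pi}\right)^{n-2}\right\}^{-\frac1{n-1+p}}.
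\]
Then the conclusion of \textup{(i)} holds with
$r=\frac16\alpha_{n,p}W^{p/(n-1+p)}$. In particular,
\begin{equation}\label{eq:KT}
\max_{1\leq l\leq L}\diam_{\S^{n-1}}(D_l)\leq\alpha_{n,p}\,W^{\frac p{n-1+p}}.
\end{equation}
\end{enumerate}
\end{theorem}

The companion result \cite[Theorem~1.3]{KT} also prescribes the shape of the
sets, as Laguerre cells for the Euclidean distance. For completeness we prove
it too, treating the geodesic cells at the same time. This plays no part in the
proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:cells}
Let $\vec\omega$ be as above and $1<p<\infty$. Let $\rho$ be either the
geodesic distance, with $\kappa:=1$, or the Euclidean distance, with
$\kappa:=\pi/2$. Let $W_\rho$ be the corresponding $p$-Monge--Kantorovich
distance from $\sigma$ to $\nu_{\vec\omega}$, and put
$c:=\sup_{N\in\N}(N^{-1/p}-\kappa N^{-1})\in(0,1)$. For suitable
$\lambda_1,\dots,\lambda_L\in\R$, the cells
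\[
C_l:=\Bigl\{x\in\S^{n-1}\Bigm|
\rho(x,\omega_l)^p+\lambda_l=\min_k\bigl(\rho(x,\omega_k)^p+\lambda_k\bigr)\Bigr\}
\]
have measure $1/L$ and overlap in null sets. If $r^pV(r)\geq W_\rho^p$, then
$\rho(\cdot,\omega_l)\leq3r/c$ on $C_l$. In the Euclidean case, with
$b_p:=c/18$,
\begin{equation}\label{eq:ext}
\diam_{\R^n}(C_l)\leq\frac2{b_p}\left\{\frac{|\S^{n-2}|}{n-1}
\left(\frac{b_p(1-b_p^2)^{1/2}}{\arcsin b_p}\right)^{n-2}\right\}^{-\frac1{n-1+p}}
W_\rho^{\frac p{n-1+p}}.
\end{equation}
\end{theorem}

\begin{remark}
The tools are not new. Step~1 in the proof of Theorem~\ref{thm:main} is an
argument of the same kind as \cite[Lemma~5.3]{Tao}, with Markov's inequality in
place of the Prokhorov distance. Step~2 proves a case of the marriage theorem
for measurable sets \cite{BV}, by the minimum norm device familiar from
\cite{Fujishige}. The contribution of this note is that these two short steps
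replace all the transport theory behind \eqref{eq:KT} and improve its constant.
In the proof of Theorem~\ref{thm:cells}, the weights are found as in
\cite{AHA}, and the chain argument is that of \cite[Theorem~1.2]{JR},
specialized to Laguerre cells.
\end{remark}

The constant $\alpha_{n,p}$ tends to infinity as $p\searrow1$ and as
$n\to\infty$. Part (i) shows that neither loss is necessary.

\begin{corollary}\label{cor:free}
For $1\leq p<\infty$, and $\vec\omega$ and $W$ as in Theorem~\ref{thm:main},
some equal area partition satisfies
\[
\max_{1\leq l\leq L}\diam_{\S^{n-1}}(D_l)\leq6\pi\,(W/\pi)^{\frac p{n-1+p}}.
\]
\end{corollary}

\begin{remark}
A volume count shows that $W$ is at least a dimensional constant times
$L^{-1/(n-1)}$. Up to the value of the constant, the diameter bound alone can
therefore also be deduced from \cite{FS,Leopardi}. That route leaves the work
to those constructions, and it does not place $D_l$ near $\omega_l$, which is
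the property used in Section~\ref{sec:sliced}.
\end{remark}

\section{Existence of the partitions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r$ be as in (i), and put $K_l:=B(\omega_l,3r)$.

\emph{Step 1: Hall's condition.} We claim that for every nonempty
$I\subset\{1,\dots,L\}$,
\begin{equation}\label{eq:hall}
\sigma\Bigl(\bigcup_{l\in I}K_l\Bigr)\geq\frac{\#I}L.
\end{equation}
The function $f:=\min_{l\in I}d(\cdot,\omega_l)$ is $1$-Lipschitz, and the
union is $\{f\leq3r\}$. We may assume this is not the whole sphere. By
connectedness, $f(z)=2r$ for some $z$, and the open ball of radius $r$ around
$z$ lies in $\{r<f<3r\}$. Hence
\[
\sigma(f\leq3r)\geq\sigma(f\leq r)+V(r).
\]
On the other hand, if $f(y)=0$, then every $x$ satisfies $f(x)\leq r$ or
$d(x,y)>r$. For any $\gamma\in\Pi(\sigma,\nu_{\vec\omega})$, Markov's
inequality thus gives
\[
\frac{\#I}L\leq\nu_{\vec\omega}(f=0)
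\leq\sigma(f\leq r)+r^{-p}\int d(x,y)^p\,d\gamma(x,y).
\]
The infimum of the last term over $\gamma$ is $r^{-p}W^p\leq V(r)$, and
\eqref{eq:hall} follows.

\emph{Step 2: the most even partition.} By \eqref{eq:hall}, the closed set
$\bigcup_lK_l$ has full measure, so it is the whole sphere. Consider all
partitions of $\S^{n-1}$ into Borel sets $D_l\subset K_l$, possibly empty. The
balls cut the sphere into finitely many pieces, according to which balls a
point belongs to. As $\sigma$ has no atoms, each piece can be shared in any
proportions among the balls containing it. The attainable vectors
$(\sigma(D_l))_{l=1}^L$ therefore form a finite sum of simplices, which is
compact. So we may choose a partition minimizing $\sum_l\sigma(D_l)^2$.

Let $m:=\min_l\sigma(D_l)$ and $I:=\{l\mid\sigma(D_l)=m\}$. If $l\in I$ and
$k\notin I$, then $K_l\cap D_k$ is null. Otherwise we could move a part of it,
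of measure $\varepsilon\in(0,\sigma(D_k)-m)$, from $D_k$ to $D_l$ and lower the
sum by $2\varepsilon(\sigma(D_k)-m-\varepsilon)$. Consequently
\[
\frac{\#I}L\leq\sigma\Bigl(\bigcup_{l\in I}K_l\Bigr)
\leq\sum_{l\in I}\sigma(D_l)=m\cdot\#I.
\]
Thus $m\geq1/L$, and every $D_l$ has measure $1/L$. This proves (i).

\emph{Step 3: the constant.} Now let $p>1$ and let $r$ be as in (ii). It is
positive because $\sigma\neq\nu_{\vec\omega}$. If $r\geq\pi/3$, then
$B(\omega_l,3r)=\S^{n-1}$ and any equal area partition will do. Otherwise we
check the hypothesis of (i). The definition of $r$ reads
\[
W^p=\frac{|\S^{n-2}|}{n-1}\left(\frac{\sin a_p\pi}{a_p\pi}\right)^{n-2}
(3a_pr)^{n-1+p},
\]
while concavity of the sine gives
\begin{equation}\label{eq:cap}
V(r)\geq\frac{|\S^{n-2}|}{(n-1)|\S^{n-1}|}
\left(\frac{\sin(\pi/3)}{\pi/3}\right)^{n-2}r^{n-1}
\qquad(0<r\leq\pi/3).
\end{equation}
Since $0<a_p\leq1/4$, we have $\sin a_p\pi\leq\sin(\pi/3)$, so division yields
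\begin{equation}\label{eq:ratio}
\frac{W^p}{r^pV(r)}\leq|\S^{n-1}|\,(3a_p)^{p+1}.
\end{equation}
The recursion $|\S^{k+1}|=\frac{2\pi}k|\S^{k-1}|$ shows that
$|\S^{n-1}|\leq\max\{|\S^6|,|\S^7|\}=16\pi^3/15<34$. Also
\[
4a_p\leq\max_{0\leq u\leq1}(u-u^p)=(1-1/p)\,p^{-1/(p-1)}.
\]
The standard inequalities $(1-1/p)^{p+1}\leq e^{-1}$ and
$\log p\geq2(p-1)/(p+1)$ now give $(3a_p)^{p+1}\leq(3/4)^2e^{-3}<1/35$. Hence
the right side of \eqref{eq:ratio} is less than $1$, and (ii) follows from (i).
\end{proof}

\begin{remark}
In the arXiv version of \cite{KT}, the formula for $V(r)$ lacks the factor
$1/|\S^{n-1}|$. With the factor restored, the argument there gives
\eqref{eq:KT} with the constant $|\S^{n-1}|^{1/(n-1+p)}\alpha_{n,p}$. Our proof
gives this version too: $|\S^{n-1}|$ then disappears from \eqref{eq:ratio}, and
$3a_p<1$ finishes the argument. The numerical estimates after \eqref{eq:ratio}
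serve only to obtain the constant exactly as stated in \cite{KT}.
\end{remark}

\begin{remark}
Steps 1 and 2 apply unchanged to any atomless probability measure of full
support on a compact connected metric space, with $V(r)$ the infimum of the
measures of open balls of radius $r$. The geodesic and nonbranching hypotheses
of \cite[Remark~2.2]{KT} are not needed.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:cells}]
For any weights and $k\neq l$, the set $C_k\cap C_l$ lies in a level set of
$g:=\rho(\cdot,\omega_k)^p-\rho(\cdot,\omega_l)^p$, and these level sets are
null. Indeed, in the geodesic case $\nabla g\neq0$ away from
$\pm\omega_k,\pm\omega_l$, because the gradient of $d(\cdot,\omega)^p$
determines both the direction of $\omega$ and its distance. In the Euclidean
case $g$ is real analytic on $\S^{n-1}\setminus\{\omega_k,\omega_l\}$. It is
nonconstant on each component, since both points lie in the closure of that
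component and $g(\omega_k)<0<g(\omega_l)$.

The continuous function
\[
\Phi(\lambda):=\int\min_k\bigl(\rho(x,\omega_k)^p+\lambda_k\bigr)\,d\sigma(x)
-\frac1L\sum_k\lambda_k
\]
is unchanged when a constant is added to all the weights, and it is at most
$\pi^p-\frac1L\sum_k\lambda_k$ when $\min_k\lambda_k=0$. So it has a maximizer,
which we fix. As the overlaps are null, dominated convergence gives
$0=\partial\Phi/\partial\lambda_l=\sigma(C_l)-1/L$. The inequality
\[
\min_k\bigl(\rho(x,\omega_k)^p+\lambda_k\bigr)-\lambda_l\leq\rho(x,\omega_l)^p
\]
is an equality for $x\in C_l$. Integrating it over the cells, and also against
an arbitrary coupling of $\sigma$ and $\nu_{\vec\omega}$, we find
\[
\sum_l\int_{C_l}\rho(x,\omega_l)^p\,d\sigma(x)=\Phi(\lambda)\leq W_\rho^p.
\]
If $r^pV(r)\geq W_\rho^p$, then every geodesic ball of radius $r$ must
therefore contain, for some $k$, a point $z\in C_k$ with
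$\rho(z,\omega_k)\leq r$.

Let $x\in C_l$, $R:=\rho(x,\omega_l)$ and $N\in\N$. Take equally spaced points
$x=x_0,\dots,x_N=\omega_l$ on a minimal geodesic. For $0<j<N$, choose $k_j$ and
$z_j\in B(x_j,r)\cap C_{k_j}$ with $\rho(z_j,\omega_{k_j})\leq r$. Put $z_0:=x$
and $k_0=k_N:=l$. Since $z_j\in C_{k_j}$ and $\rho\leq d\leq\kappa\rho$, for
$0\leq j<N$ we have
\[
\rho(z_j,\omega_{k_j})^p+\lambda_{k_j}-\lambda_{k_{j+1}}
\leq\rho(z_j,\omega_{k_{j+1}})^p\leq(\kappa R/N+3r)^p.
\]
The weights cancel when we sum over $j$, so $R^p\leq N(\kappa R/N+3r)^p$. As
$N$ is arbitrary, $cR\leq3r$.

Finally, let $\Delta$ be the right side of \eqref{eq:ext}. We may assume
$\Delta<2$, so that $r:=c\Delta/6<\pi/3$. Using $b_p\Delta/2=r/6$ and
$b_p\leq\arcsin b_p$, and then \eqref{eq:cap} with $|\S^{n-1}|<6^{p+1}$, we get
\[
W_\rho^p\leq\frac{|\S^{n-2}|}{n-1}\Bigl(\frac r6\Bigr)^{n-1+p}\leq r^pV(r).
\]
Hence $\diam_{\R^n}(C_l)\leq6r/c=\Delta$. The sets
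$C_l\setminus\bigcup_{k<l}C_k$ form an equal area partition with the same
bounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
For $s\in[0,1]$ and $t\in[0,\pi]$ we have $\sin(st)\geq s\sin t$, and hence
$V(s\pi)\geq s^{n-1}$. Take $s:=(W/\pi)^{p/(n-1+p)}\leq1$. Then $r:=s\pi$
satisfies $r^pV(r)\geq\pi^ps^{n-1+p}=W^p$, and Theorem~\ref{thm:main}(i)
applies.
\end{proof}

\section{Application to sliced distances}\label{sec:sliced}
The partition of Theorem~\ref{thm:main} can replace the optimal transport
partition in \cite[Corollary~3.2]{KT}, with the same error bound. The deduction
is that of \cite{KT}.

\begin{definition}
Let $1\leq p<\infty$ and $1\leq q\leq\infty$, and let $\mu_1,\mu_2$ be Borel
probability measures on $\R^n$ with finite $p$th moments. Write $\mu_k^\omega$
for the image of $\mu_k$ under $x\mapsto\langle x,\omega\rangle$, and put
$F(\omega):=\mk_p^\R(\mu_1^\omega,\mu_2^\omega)$. The \emph{$(p,q)$-sliced
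Monge--Kantorovich distance} is $\mk_{p,q}(\mu_1,\mu_2):=\|F\|_{L^q(\sigma)}$.
\end{definition}

\begin{corollary}
Let $p>1$, let $W$ and $\{D_l\}_{l=1}^L$ be as in
Theorem~\ref{thm:main}\textup{(ii)}, and put
$M:=\sum_{k=1}^2(\int|x|^p\,d\mu_k)^{1/p}$. Then
\[
\biggl|\,\Bigl\|\sum_{l=1}^LF(\omega_l)\mathbf 1_{D_l}\Bigr\|_{L^q(\sigma)}
-\mk_{p,q}(\mu_1,\mu_2)\biggr|
\leq\frac{\alpha_{n,p}}2\,W^{\frac p{n-1+p}}M.
\]
\end{corollary}

\begin{proof}
The image of $\mu_k$ under
$x\mapsto(\langle x,\omega\rangle,\langle x,\omega'\rangle)$ couples
$\mu_k^\omega$ with $\mu_k^{\omega'}$. By the triangle inequality for
$\mk_p^\R$, this gives
\[
|F(\omega)-F(\omega')|\leq M|\omega-\omega'|\leq M\,d(\omega,\omega').
\]
Since $D_l\subset B(\omega_l,3r)$ with $3r=\frac12\alpha_{n,p}W^{p/(n-1+p)}$,
the functions $F$ and $\sum_lF(\omega_l)\mathbf 1_{D_l}$ differ by at most
$3rM$ at every point. The same bound then holds for the difference of their
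$L^q(\sigma)$ norms.
\end{proof}

\end{document}
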